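# Square Packing with Predictions and Few Types per Bin

Claude

*Autonomous unpublished manuscript*

## Abstract

Online square packing algorithms typically divide a bin into slots of very few sizes, or *types*. Apart from their treatment of tiny items, Harmonic uses one type per bin, Extended Harmonic uses two, and Reserve-and-Pack, which receives predictions, uses three. We ask how many types a bin needs in order to make full use of a correct prediction. In our setting, item sizes come from an arbitrary finite set known in advance, the prediction counts the items of each size, and additive constants may depend on the set. We prove that the best consistency with k types per bin, in the worst case over such sets, lies between 1 + Ω(k⁻¹⁰) and 1 + O(log²k / k). The number of types needed for consistency 1 + ε is therefore polynomial in 1/ε, whereas a logarithmic number suffices in one dimension. The lower bound holds even offline. The upper bound is attained by an algorithm with robustness at most 4k + 4.

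## 1 Introduction

In square packing, square items must be placed into as few unit square bins as possible, axis-parallel and with disjoint interiors. The *size* of an item is its side length, and Opt(σ) is the minimum number of bins for an input σ. In the online problem, each item receives its final position before the next one is seen. No deterministic online algorithm has asymptotic competitive ratio below 1.75 [2], and the Extended Harmonic algorithm of Epstein and Mualem achieves 2.0885 [8].

Durocher, Kamali and Zamani Nezhad [6] gave the algorithm a prediction of how many items fall into certain size classes. Such an algorithm is judged by its *consistency*, the ratio when the prediction is correct, and its *robustness*, the ratio when the prediction is arbitrary. For their algorithm Reserve-and-Pack (RAP), they report consistency about 1.78 and robustness 5.89.

One feature of RAP motivates this paper. Most of its bins are laid out for one or two item types. One combination leaves too much space unused, so these *critical* bins are allowed a third type. Would a finer prediction call for a fourth type, and then a fifth? How quickly does the benefit of a further type decline?

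Call a bin a *k-type bin* if it is laid out with interior-disjoint square slots of at most k distinct sizes, and each item lies in a slot of its own. A *k-type algorithm* uses only such bins. To isolate the cost of this restriction, we use the most informative frequency prediction, as Angelopoulos, Kamali and Shadkami [1] do in one dimension. The algorithm knows a finite set S ⊂ (0,1] containing all item sizes, and it receives a predicted number of items for each size in S. A ratio c means that it uses at most c·Opt(σ) + b bins, where b depends only on S and k. Running time is not restricted. This prediction is finer than that of RAP, so our ratios are not directly comparable with those of [6].

Let ρ_k be the supremum, over all finite S, of the best consistency of a k-type algorithm. The value ρ₁ is the ratio of Harmonic, which lies between 2.36 and 2.37 [9].

In one dimension, further types pay off exponentially fast. This follows from the pigeonhole argument that Eisenbrand and Shmonin [7] used for sparse integer solutions, and that Kuhlmann, Oertel and Weismantel [12] developed for sparse approximation. We include the short adaptation as Proposition 6. For squares, the approximation schemes for bin packing [3] and knapsack [10] show that near-optimal packings have a structure of bounded complexity, but their bounds are not polynomial in 1/ε. We know of no earlier study of how ρ_k decreases with k.

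### 1.1 Contribution

We show that for squares the decrease is polynomial.

- We give a k-type algorithm with consistency 1 + O(log²k / k) (Theorem 5) and robustness at most 4k + 4 (Theorem 7). Thus O(ε⁻¹ log²(1/ε)) types per bin suffice for consistency 1 + ε.

- Our main result is that ρ_k ≥ 1 + Ω(k⁻¹⁰) (Theorem 11). Thus Ω(ε^(−1/10)) types per bin are necessary, and the one-dimensional behavior fails in the plane. The bound holds for offline algorithms. It also holds if items below a threshold of order 1/k may be packed freely into shared containers.

The lower bound uses two classical tools from tiling theory: counting cells by residue classes, as in de Bruijn [4], and boundary words, as in Conway and Lagarias [5] and Kenyon and Kenyon [11]. We combine them so that the same items must be paired up in two different ways at once. This forces a long chain of sizes into one bin.

## 2 The Few-Types (FT) Algorithm

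Like RAP and the profile algorithm of [1], FT reserves placeholders for predicted items. It waits before using them, as in rent-or-buy problems.

**Preprocessing.** FT packs the predicted multiset into the minimum number N of bins, subject to each bin containing at most k distinct sizes. We call this packing the *plan*. Its items become placeholders. A bin of the plan is counted only once it receives a real item.

**Online Packing.** For each s ∈ S, FT keeps one active *harmonic bin*, laid out as a grid of ⌊1/s⌋² slots of size s. The bin is opened when first needed and replaced when full. An arriving item of size s is handled as follows.

1. If at least N/k harmonic bins have been opened and a placeholder of size s is free, the item takes that placeholder.
2. Otherwise, it goes into the active harmonic bin for s.

Every bin used is a k-type bin.

## 3 Consistency Analysis

**Overview.** The task is to bound N. By linear programming duality, it suffices to give the sizes arbitrary weights and turn a heaviest bin into a bin with k sizes and almost the same weight (Lemma 1). We first replace all sufficiently small items by a grid of a single size (Lemmas 2 and 3). We then round the remaining items by weight (Lemma 4).

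**Lemma 1.** *Suppose that, for every w : S → ℝ≥0, some bin with at most k distinct sizes has at least 1/ρ times the maximum weight of a bin. If the prediction is correct, then N ≤ ρ·Opt(σ) + |S|.*

**Proof.** Consider the linear program that fractionally covers the items of σ by bins with at most k distinct sizes, using as few bins as possible. An optimal dual solution is a weight function w ≥ 0 under which each such bin weighs at most 1. The value of the program is the total weight of σ. By assumption every bin weighs at most ρ, so this value is at most ρ·Opt(σ). A basic optimal primal solution has at most |S| nonzero variables. Round them up and discard surplus items. □

**Lemma 2.** *Let 0 < ε, t ≤ 1. Suppose that all items in a bin are larger than t and leave area T uncovered. For any s ≤ εt, one can add items of size s with total area at least T − 10ε.*

**Proof.** Draw a grid of side s from a corner of the bin. Its complete cells cover area at least 1 − 2ε. The cells that overlap an item of size x lie in a square of side x + 2s, whose area is at most (1 + 8ε)x². Fill all other complete cells. Their area is at least 1 − 2ε − (1 + 8ε)(1 − T) ≥ T − 10ε. □

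Fix weights w ≥ 0, not all zero, and scale them so that a heaviest bin P has weight 1. The *density* of a size s is w(s)/s². Since ⌊1/s⌋s > 1/2, every density is at most 4. Let m ≥ 11 be an integer and let ε = 2⁻ᵐ.

**Lemma 3.** *There is a bin of weight at least 1 − 41ε that consists of items of P larger than ε^(2m+5), together with items of at most one further size.*

**Proof.** For i ≥ 0, define the following quantities.

- a_i is the area of the items of P with size in (ε^(i+1), ε^i].
- T_i = 1 − (a₀ + … + a_{i−1}), so that T_i = a_i + T_{i+1}.
- D_i is the largest density of a size in S ∩ (0, ε^i], or 0 if there is no such size.
- g_i = D_i − D_{i+1}, which lies in [0,4].

Form a bin P_i by deleting from P all items of size at most ε^i, and then applying Lemma 2 with a size attaining D_{i+1}, if one exists. The deleted weight is at most a_iD_i + a_{i+1}D_{i+1} + T_{i+2}D_{i+2}. The added weight is at least D_{i+1}T_i − 40ε. Hence

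w(P_i) ≥ 1 − 40ε − ℓ_i, where ℓ_i = a_i g_i − T_{i+2} g_{i+1}.

It remains to find i ≤ 2m + 5 with ℓ_i ≤ ε. Suppose there is none. Then, for all i ≤ 2m + 5,

g_i > ε, a_i > ε/4, and T_{i+2} g_{i+1} < a_i g_i.

Let Φ_i = T_i² T_{i+1} g_i. Since a_i T_{i+1} ≤ T_i²/4, in this range we have

Φ_{i+1} = T_{i+1}² T_{i+2} g_{i+1} ≤ T_{i+1}² a_i g_i ≤ Φ_i/4.

As Φ₀ ≤ 4, the index I = 2m + 4 satisfies Φ_I ≤ 4^(1−I) = ε⁴/64. On the other hand, T_I ≥ T_{I+1} ≥ a_{I+1} > ε/4 and g_I > ε, so Φ_I > ε⁴/64. This is a contradiction. □

**Lemma 4.** *There is a bin of weight at least 1 − 43ε with at most 4m²2ᵐ distinct sizes.*

**Proof.** We apply the usual geometric rounding of knapsack profits to the items of P retained in Lemma 3. There are at most ε^(−(4m+10)) of them. Deleting those of weight at most ε^(4m+11) therefore loses at most ε.

Group the others by the interval ((1−ε)^(r+1), (1−ε)^r] that contains their weight, where r ≥ 0 is an integer. There are at most 1 + (4m+11)ε⁻¹ ln(1/ε) groups. Replace each item by a copy of the smallest item of its group. The copy fits in the same place and keeps at least a fraction 1 − ε of the weight, so we lose at most another ε. Since m ≥ 11, the number of sizes is at most 2 + (5 ln 2)m²2ᵐ ≤ 4m²2ᵐ. □

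**Wrapping up.** We can now bound the cost of FT under a correct prediction.

**Theorem 5.** *If m ≥ 11 is an integer and k ≥ 4m²2ᵐ, then for every finite S, FT has consistency at most (1 + 1/k)(1 + 44·2⁻ᵐ). In particular, ρ_k ≤ 1 + O(log²k / k).*

**Proof.** With a correct prediction, every arriving item has a free placeholder. So FT opens at most ⌈N/k⌉ harmonic bins and uses at most (1 + 1/k)N + 1 bins in total. By Lemmas 1 and 4, N ≤ Opt(σ)/(1 − 43ε) + |S|. Also, 1/(1 − 43ε) ≤ 1 + 44ε for ε ≤ 2⁻¹¹. For the last claim, take the largest admissible m. □

**Comparison with one dimension.** Lemma 1 does not depend on the dimension. Together with the argument of [7, 12], it gives the following benchmark.

**Proposition 6.** *In one-dimensional bin packing with a correct prediction, N ≤ Opt(σ)/(1 − 2⁻ᵏ) + |S|. Hence following the plan from the first item has consistency at most 1 + 1/(2ᵏ − 1).*

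**Proof.** Take a bin of weight V with t > k distinct sizes, and bundle together the items of each size. Among the 2ᵗ sets of bundles, two differ in weight by at most V/(2ᵗ − 1). Removing their intersection gives distinct disjoint sets A and B, where we may assume that A has at least the total size of B. Replace A by a second copy of B. The items still fit, at least one size disappears, and the weight is at least V(2ᵗ − 2)/(2ᵗ − 1).

Repeating this until at most k sizes remain preserves a fraction of the weight that is at least

∏_{t>k} (1 − 2^(1−t))/(1 − 2^(−t)) = 1 − 2⁻ᵏ.

Now apply Lemma 1. □

## 4 Robustness Analysis

**Theorem 7.** *For every finite S, FT has robustness at most 4k + 4.*

**Proof.** Suppose FT opens N′ harmonic bins. All but at most |S| of them are full, and a full one has occupied area above 1/4. So N′ ≤ 4·Opt(σ) + |S|. If any placeholder is used, then N ≤ kN′. In either case FT uses at most (k + 1)N′ bins. □

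## 5 A Lower Bound on Consistency

**Overview.** Fix an even n ≥ 2. We use integer item sizes and bins of integer side M = O(n⁵), and rescale at the end. There are n large sizes, called *keys*, and four small sizes, called *fillers*. We show that a bin can be tiled by fillers and one copy of each key (Lemma 8). We then show that the keys of a fully covered bin that uses keys as sparingly as possible must split into prescribed blocks, in two different ways (Lemma 9). This is possible only if every key is present (Lemma 10).

**Blocks and heights.** Consider two partitions of {1, …, n} into *blocks*:

- Partition 1 is {1,2}, {3,4}, …, {n−1,n}.
- Partition 2 is {1}, {2,3}, …, {n−2,n−1}, {n}.

Let W_j ≤ n be the number of blocks of partition j, and let H = 6n. If {i, i+1} is a block of partition j, set

h_j(i) = 3n − i and h_j(i+1) = 3n + i.

If {i} is a block, set h_j(i) = H. We call h_j(i) the *j-height* of key i. The j-heights in each block of partition j sum to H.

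**Item sizes.** By Bertrand's postulate, there are four distinct primes p₁, q₁, p₂, q₂ between 12n and 192n. In particular, p_j > 2W_j and q_j > 2H. We call p_j and q_j *partners*, and let L = p₁q₁p₂q₂. The fillers have sizes

p₁p₂, p₁q₂, q₁p₂, q₁q₂.

Table 1 defines the keys s₁, …, s_n and auxiliary *spacers* u₁, …, u_{n−1}.

| | mod p₁ | mod q₁ | mod p₂ | mod q₂ |
|---|---|---|---|---|
| key s_i | 1 | h₁(i) | 1 | h₂(i) |
| spacer u_i, i odd | −1 | 0 | 0 | −H |
| spacer u_i, i even | 0 | −H | −1 | 0 |

*Table 1: Residues of the keys and spacers.*

Each row determines a size t as follows. For each of the four primes μ, let t[μ] be the unique multiple of L/μ in [L, 2L) that has the listed residue modulo μ. Let t be the sum of these four numbers. Then t ≡ t[μ] (mod μ) and 4L ≤ t < 8L.

The keys are distinct because their 1-heights are distinct and smaller than q₁. Each spacer is divisible by a filler size, so a square of that size can be tiled by fillers.

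The side of a bin is

M = s₁ + u₁ + s₂ + … + u_{n−1} + s_n < 16nL = O(n⁵).

Modulo (p_j, q_j), a spacer between two keys in the same block of partition j is (−1, 0). A spacer between two consecutive blocks is (0, −H). Summing gives

M ≡ W_j (mod p_j) and M ≡ H (mod q_j).  (1)

**A fully covered bin.** We first construct the bin used by Opt.

**Lemma 8.** *The M × M square can be tiled by fillers and exactly one copy of each key.*

**Proof.** Place squares of sizes s₁, u₁, s₂, …, s_n corner to corner along the diagonal from (0,0) to (M,M), and tile the spacers with fillers. By symmetry, it suffices to tile the region below these squares with fillers.

This region lies under a path that, for each size t in the list, goes right by t and then up by t. Divide each of these moves into four *steps* of lengths t[μ], and label each step by its prime μ. A step labeled μ has length divisible by L/μ.

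We rearrange the steps by exchanging neighbors. Exchanging two steps of the same direction does not change the path. Replacing "up, then right" by "right, then up" cuts a rectangle off the region under the path. Call such an exchange *legal* if some filler size divides both step lengths, so that fillers tile the rectangle. An exchange is legal in the following two cases.

- **(a)** The labels are not partners. Each pair {p_j, q_j} then contains a prime different from both labels, and the product of these two primes divides both lengths.
- **(b)** One length is divisible by L. The other length is divisible by some filler size, which also divides L.

It suffices to bring all right steps before all up steps by such exchanges, since no region then remains under the path.

For each ordered pair (μ, ν) of partners, let the *channel* (μ, ν) be the subsequence consisting of the right steps labeled μ and the up steps labeled ν. Every step belongs to exactly one of the four channels. Read a channel as a word in the free product ⟨α, β | α^μ = β^ν = 1⟩. A right step of length v is read as α^v, and an up step of length v as β^v. A diagonal square of size t thus contributes α^t β^t.

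In channel (p_j, q_j), a block of partition j with heights h and H − h, together with its inner spacer, contributes

αβ^h · α⁻¹ · αβ^(H−h) = αβ^H.

A singleton block also contributes αβ^H. Consecutive blocks are separated by β^(−H), so the value of the channel is α^(W_j) β^H.

In channel (q_j, p_j), a block contributes α^h β · β⁻¹ · α^(H−h) β = α^H β, and so does a singleton. Consecutive blocks are separated by α^(−H), so the value is α^H β^(W_j).

Thus the value of every channel is a nontrivial power of α followed by a nontrivial power of β. Now apply the following operations for as long as possible.

1. Suppose a step represents the identity. Its length is divisible by its label, and hence by L. Move it to the start of the path if it goes right, or to the end if it goes up, and remove it from its channel. All exchanges are legal by (b).
2. Suppose two steps that are consecutive within a channel have the same direction. If they go right, move the later one back to the earlier one. If they go up, move the earlier one forward to the later one. Merge them into one step with the same label. Only steps of other channels are passed, so all exchanges are legal by (a).

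Each operation preserves the value of every channel and reduces the total number of steps in the channels. When the process ends, every channel is a reduced word. Reduced words in a free product are unique, so each channel consists of one right step followed by one up step. Consequently, no up step precedes a right step of its own channel. The sorting can now be completed by exchanges that are legal by (a). □

**All other bins.** Consider any bin of side M packed with keys and fillers. Let x_i be its number of copies of key i, and let e be its uncovered area.

**Lemma 9.** *For j = 1, 2, we have e + Σ_i x_i h_j(i) ≥ W_j H. If e = 0 and equality holds, then the keys in the bin can be divided into groups, each of total j-height exactly H.*

**Proof.** We omit the index j. Round the coordinates of the lower left corner of every item down to integers. Since all sizes are integers, the packing remains valid. Regard each of the e uncovered unit cells as an item of size 1 and height 1. Call these items and the keys *marked*. The size of a marked item is congruent to 1 modulo p and to its height modulo q.

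Number the columns of unit cells 0, …, M − 1. For c ∈ {0, …, p − 1}, count the cells in the columns congruent to c modulo p.

- By (1), the whole bin has M⌊M/p⌋ such cells, plus another M if c < W.
- A filler whose size is divisible by p contributes the same number for every c.
- Any other filler has size divisible by q, and contributes a multiple of q.
- A marked item of size s contributes s(s − 1)/p for every c, plus another s if its leftmost column is congruent to c.

Let z_c be the total height of the marked items whose leftmost column is congruent to c. Compare the counts modulo q, using M ≡ H. We find a single γ ∈ {0, …, q − 1} such that

z_c ≡ γ + H (mod q) for c < W, and z_c ≡ γ (mod q) for c ≥ W.

The quantity to be bounded is Σ_c z_c, and there are three cases.

- If γ ≥ q − H, then γ > H. Each of the p − W > W indices c ≥ W has z_c ≥ γ, so the sum exceeds WH.
- If 0 < γ < q − H, then z_c ≥ γ + H for each c < W, and again the sum exceeds WH.
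- If γ = 0, then z_c ≥ H for each c < W. The sum is at least WH, with equality only if z_c = H for c < W and z_c = 0 otherwise.

In the case of equality with e = 0, the residue classes c < W give the required groups. □

We turn this into a weighting argument. Give each filler a weight equal to its area, and give key i the weight s_i² − (h₁(i) + h₂(i))/3. Let

B = M² − (W₁ + W₂)H/3.

Call a bin *complete* if it is fully covered and contains each key exactly once.

**Lemma 10.** *A complete bin has weight B. Every other bin has weight at most B − 1/3.*

**Proof.** The items of a bin have total area M² − e. Its weight is therefore B − δ/3, where

δ = e + Σ_{j=1,2} ( e + Σ_i x_i h_j(i) − W_j H ).

By Lemma 9, δ is a sum of three nonnegative integers. For a complete bin, all three are zero.

Conversely, suppose δ = 0. Then e = 0, and for each j the keys divide into groups of total j-height 6n. Every j-height either equals 6n or lies strictly between 2n and 4n. So a group is either a single key of height 6n, or two keys of heights 3n − i and 3n + i. In the second case, they are the keys of the block {i, i+1} of partition j.

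It follows that x_i = x_{i+1} whenever {i, i+1} is a block of either partition, which covers every i < n. Hence all x_i are equal. Since Σ_i x_i h₁(i) = W₁H, their common value is 1, and the bin is complete. □

**Wrapping up.** Divide all sizes by M. Let σ_R consist of R copies of the contents of the bin in Lemma 8, and put η = 1/(3M²).

**Theorem 11.** *For every even n ≥ 2, there are a set S of n + 4 sizes, a number η = Ω(n⁻¹⁰), and inputs σ_R over S with Opt(σ_R) = R for all R ≥ 1, with the following properties.*

1. *Each of the n keys has size above 1/(4n).*
2. *In every packing of σ_R into at most (1 + η/2)R bins, at least half of the bins are fully covered and contain every key.*
3. *For k < n, every packing of σ_R into k-type bins uses at least (1 + η)R bins.*

*In particular, ρ_k ≥ 1 + Ω(k⁻¹⁰).*

**Proof.** The input has area R and fits into R bins, so Opt(σ_R) = R. Before rescaling, the keys have size at least 4L and M < 16nL. This gives the first property.

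Consider a packing into Q bins, of which Q′ are not complete. The input has total weight RB, so Lemma 10 gives RB ≤ QB − Q′/3. Since Q ≥ R and B ≤ M², we obtain

Q′ ≤ 3B(Q − R) ≤ (Q − R)/η.  (2)

If Q ≤ (1 + η/2)R, then Q′ ≤ R/2 ≤ Q/2. This is the second property.

In a fully covered bin, every item coincides with its slot. A complete bin therefore has at least n slot sizes. So a packing into k-type bins with k < n has Q′ = Q, and (2) gives Q − R ≥ ηQ ≥ ηR. This is the third property.

Finally, take n to be the least even integer above k and let R grow. The set S does not depend on R, so no additive constant can absorb the difference. □

The proof counts only the slots that hold keys. The third property therefore remains true if items smaller than 1/(4n) may be packed freely into shared containers that do not count as types.

## 6 Concluding Remarks

For square packing with correct frequency predictions over arbitrary finite size sets, the number of types per bin needed for consistency 1 + ε lies between Ω(ε^(−1/10)) and O(ε⁻¹ log²(1/ε)). No fixed number of types suffices, and each further type is eventually worth far less than in one dimension. We have not determined the exponent. The lower bound charges an incomplete bin for only a fraction of one unit cell, which suggests room for improvement. It would also be interesting to determine ρ₂ and ρ₃, which correspond to the layouts of Extended Harmonic and RAP, and to extend Theorem 11 to cubes.
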